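\documentclass[11pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\H}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\T}{\intercal}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
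\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\mmse}{\mathrm{mmse}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Overlap concentration without differentiability]{Overlap concentration without differentiability in optimal Bayesian inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal Bayesian inference of a finite-rank tensor, observed together with a linear channel of strength $h$. Chen and Issa proved that the overlap concentrates if $h$ is positive definite and the limit free energy is differentiable at $h$. We remove both conditions. For every interaction, convex or not, and every $h$, including $h=0$, we prove an explicit large deviation upper bound for the overlap matrix. It confines the overlap to the maximizers of the Hopf formula, up to the ambiguity left by the channels. For i.i.d.\ rows, this concentration is exponentially fast, and under a non-degeneracy condition the overlap is asymptotically uniform on one orbit of the symmetry group of the model. For i.i.d.\ rows and almost every $h$, we also prove a central limit theorem for the overlap, with an explicit covariance, and we show that the minimal mean-square errors converge at rate $1/N$.
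\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The limit free energy of a finite-rank tensor inference model is given by a finite-dimensional variational formula, the Hopf formula \cite{CMX}. One expects the overlap between the signal and a posterior sample to be described by the maximizers of this formula. Chen and Issa \cite{CI} confirmed this when the model is supplemented by a linear channel with a positive definite parameter $h$ at which the limit free energy is differentiable. Their theorem comes without a rate and does not apply at first-order phase transitions. As they point out, it also leaves aside the case $h=0$, which is the original inference problem.

In this paper, we describe the overlap at every value of the parameters. Instead of differentiating the free energy, we bound the contribution to the partition function of the configurations having a prescribed overlap with the signal. This contribution is the partition function of a vector spin glass whose covariance is in general not convex, so Guerra's interpolation does not apply. We show that its free energy is nevertheless a supersolution of a finite-dimensional Hamilton--Jacobi equation, and we extract from this an explicit rate function. All zeros of this function come from maximizers of the Hopf formula.

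The resulting exponential estimate is strong enough to start the cavity method. We use it to find the exact size and the limit law of the fluctuations of the overlap.

\subsection{Setting and the main result}

We follow the notation of \cite{CI}. The entry-wise inner product is $a\cdot b$, with norm $|a|$. The sets $S^D\supseteq S^D_+\supseteq S^D_{++}$ consist of the symmetric, positive semi-definite, and positive definite $D\times D$ matrices, and $a\le b$ means $b-a\in S^D_+$. We put $\R_+=[0,\infty)$, $\R_{++}=(0,\infty)$, and $\mc B=\{q\in S^D_+:\tr q\le D\}$.

Fix integers $D,p,L\ge1$ and a matrix $A\in\R^{D^p\times L}$. A signal $X\in\R^{N\times D}$ with law $P_N$ is observed through
\[
Y=\sqrt{\tfrac{2t}{N^{p-1}}}\,X^{\otimes p}A+W,\qquad \bar Y=X\sqrt{2h}+Z.
\]
Here $(t,h)\in\R_+\times S^D_+$, tensor powers are Kronecker products, and $W,Z$ are independent of $X$ and of each other, with i.i.d.\ standard Gaussian entries. The posterior $\la\cdot\ra$ is proportional to $e^{H_N(t,h,x)}\dd P_N(x)$, where
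\[
H_N(t,h,x)=\sqrt{\tfrac{2t}{N^{p-1}}}\,(x^{\otimes p}A)\cdot Y-\tfrac{t}{N^{p-1}}|x^{\otimes p}A|^2+\sqrt{2h}\cdot(x^\T\bar Y)-h\cdot(x^\T x).
\]
We set $F_N(t,h)=\frac1N\log\int e^{H_N(t,h,x)}\dd P_N(x)$ and $\bar F_N=\E F_N$. The overlap is
\[
Q=\tfrac1N X^\T x .
\]
For independent samples $x^1,x^2,\dots$ from a Gibbs measure, we write $R_{ll'}=\frac1N(x^l)^\T x^{l'}$. By the Nishimori identity, $Q$ and $R_{12}$ have the same law under $\E\la\cdot\ra$. The two minimal mean-square errors are
\[
\MMSE_N=\tfrac1N\E\big[(X-\la x\ra)^\T(X-\la x\ra)\big],\qquad \mmse_N=\tfrac1{N^p}\E\big|X^{\otimes p}A-\la x^{\otimes p}A\ra\big|^2 .
\]

The following assumptions are in force throughout.
\begin{enumerate}[label={\rm(H\arabic*)}]
\item The measure $P_N$ is supported in $[-1,1]^{N\times D}$.
\item The functions $\bar F_N(0,\cdot)$ have a pointwise limit $\psi$, which is $C^1$ on $S^D_+$.
\item The supremum of $|F_N-\bar F_N|$ over any compact set tends to zero in $L^2$.
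\end{enumerate}
They are implied (see \cite[Section~1.1]{CI}) by the next one, which we use only where stated.
\begin{enumerate}[label={\rm(HS)}]
\item The rows $X_1,\dots,X_N$ of $X$ are i.i.d.\ with a fixed law $P_1$ on $[-1,1]^D$.
\end{enumerate}
Under (HS), we have $\psi=\bar F_1(0,\cdot)$, and we write $\Sigma=\E[X_1^\T X_1]$.

For $M\in\R^{D\times D}$, let $\H(M)=(AA^\T)\cdot M^{\otimes p}$. Then $\H(M^\T)=\H(M)$, and
\begin{equation}\label{e.kernel}
(u^{\otimes p}A)\cdot(v^{\otimes p}A)=\H(u^\T v),\qquad u,v\in\R^{n\times D}.
\end{equation}
Let $\psi^*(q)=\sup_{a\in S^D_+}\{a\cdot q-\psi(a)\}$.

\begin{theorem}[\cite{CMX}; see also {\cite[Theorem~1.1]{CI}}]\label{t.hopf}
The function $\psi$ is convex, and for every $(t,h)\in\R_+\times S^D_+$, $\bar F_N(t,h)$ converges to
\begin{equation}\label{e.hopf}
f(t,h)=\sup_{q\in S^D_+}\{h\cdot q+t\H(q)-\psi^*(q)\}.
\end{equation}
In particular, the right-hand side equals $\psi(h)$ when $t=0$.
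\end{theorem}

We also recall from \cite[(2.2)]{CMX} that
\begin{equation}\label{e.grad}
\nabla_h\bar F_N=\tfrac1N\E\big[\la x\ra^\T\la x\ra\big]=\E\la Q\ra\in\mc B .
\end{equation}
Hence $\psi(\lambda\Id)\le\lambda D$, and $\psi^*=\infty$ on $S^D_+\setminus\mc B$.

Now fix $(t,h)\in\R_{++}\times S^D_+$ and put
\[
\xi(M)=t\H(M)+h\cdot M .
\]
The set $\mc M$ of maximizers in \eqref{e.hopf} is nonempty and compact. By Proposition~\ref{p.max} below, it has a greatest element $q_\star$. We write $k_\star=\nabla\xi(q_\star)=h+t\nabla\H(q_\star)$. Our rate function is
\begin{equation}\label{e.I}
I(M)=\inf\left\{f(t,h)+\psi^*(q)+\xi(\rho)-2\xi(M)\ :\ q,\rho\in\mc B,\ \begin{pmatrix}q&M\\M^\T&\rho\end{pmatrix}\in S^{2D}_+\right\},
\end{equation}
with $\inf\emptyset=\infty$. We say that $Q$ \emph{concentrates on} a set $\mc Z$ if $\E\la\one\{\mathrm{dist}(Q,\mc Z)\ge\eps\}\ra\to0$ for each $\eps>0$. A convergence to zero is \emph{exponentially fast} if it holds with a bound $Ce^{-cN}$, where $C,c>0$ do not depend on $N$.

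Two more definitions are needed under (HS). The symmetries of the model form the set
\[
\mc G=\big\{\gamma\in\R^{D\times D}:\ \gamma^{\otimes p}A=A,\ \ \gamma h=h,\ \ X_1\gamma\text{ has law }P_1\big\}.
\]
If $\Sigma$ is invertible, this is a compact group, because $\gamma^\T\Sigma\gamma=\Sigma$. We call $(t,h)$ \emph{regular} if $h\in S^D_{++}$, $\mc M=\{q_\star\}$, and $1-t\nabla^2\psi(k_\star)\nabla^2\H(q_\star)$ is an invertible operator on $S^D$.

\begin{theorem}\label{t.main}
Let $t\in\R_{++}$ and $h\in S^D_+$ be arbitrary.
\begin{enumerate}
\item\label{i.1} For every closed set $\mc C\subseteq\R^{D\times D}$ and every real $r<\inf_{\mc C}I$,
\[
\lim_{N\to\infty}\P\Big(\big\la\one\{Q\in\mc C\}\big\ra>e^{-rN}\Big)=0,
\]
and $Q$ concentrates on $\{I=0\}$. Under {\rm(HS)}, both convergences are exponentially fast.

\item\label{i.2} If $I(M)=0$, then $M^{\otimes p}A=q^{\otimes p}A$ and $Mh=qh$ for some $q\in\mc M$. For $h\in S^D_{++}$, we have $\{I=0\}=\mc M$. If $f(\cdot,h)$ is differentiable at $t$, which for each $h$ excludes at most countably many $t$, then one can take $q=q_\star$, and
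\[
\lim_{N\to\infty}\E\big\la|Q^{\otimes p}A-q_\star^{\otimes p}A|+|Qh-q_\star h|\big\ra=0 .
\]

\item\label{i.3} Assume {\rm(HS)}, that $P_1$ has an invertible covariance matrix, that $f(\cdot,h)$ is differentiable at $t$, and that $k_\star\in S^D_{++}$. Then $Q$ concentrates on $q_\star\mc G$ exponentially fast. It converges in law to $q_\star\gamma$, where $\gamma$ is Haar distributed on $\mc G$, and $\MMSE_N\to\Sigma-q_\star\E\gamma$.

\item\label{i.4} Assume {\rm(HS)} and that $(t,h)$ is regular. Then $\sqrt N(Q-q_\star)$ converges, in law and with its second moments, to the centered Gaussian matrix whose covariance is given in \eqref{e.cov}. Furthermore,
\[
\MMSE_N=\Sigma-q_\star+O(N^{-1}),\qquad \mmse_N=\H(\Sigma)-\H(q_\star)+O(N^{-1}).
\]
\end{enumerate}
Moreover, under {\rm(HS)}, the point $(t,h)$ is regular for almost every $h$, and for every $h\in S^D_{++}$ if $t\|\nabla\H(\nabla\psi)\|_{\mathrm{Lip}}<1$.
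\end{theorem}

\begin{proof}
Part \eqref{i.1} is Proposition~\ref{p.ldp}. Part \eqref{i.2} follows from Part \eqref{i.1}, Lemma~\ref{l.zeros}, Proposition~\ref{p.max}, and the convexity of $f(\cdot,h)$. Parts \eqref{i.3} and \eqref{i.4} are Propositions~\ref{p.haar}, \ref{p.clt}, and~\ref{p.mmse}. The last assertion is Lemma~\ref{l.regular}.
\end{proof}

At the points treated in \cite[Theorem~1.3]{CI}, we have $h\in S^D_{++}$ and $\mc M=\{\nabla_hf(t,h)\}$. So Parts \eqref{i.1} and \eqref{i.2} contain the concentration proved there, under the same assumptions.

At $h=0$, the matrix $Q$ need not converge to a constant, because the posterior is invariant under $x\mapsto x\gamma$ for $\gamma\in\mc G$. Part \eqref{i.3} shows that, under its hypotheses, this is the only obstruction. In particular, $Q\to q_\star$ without any side information if $\mc G$ is trivial. The condition $k_\star\in S^D_{++}$ holds for all large $t$ if $\nabla\H(\Sigma)\in S^D_{++}$ (Remark~\ref{r.large}). A basic non-convex example is the estimation of $UV^\T$, where $X=(U,V)$ and $\H(M)$ is the inner product of the two diagonal blocks of $M$.

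We do not claim a matching large deviation lower bound, and we do not study fluctuations for singular $h$.

\subsection{Other related works}

Concentration of the overlap matrix on average over a small perturbation is due to Barbier \cite{Barbier}. For the limit of the free energy and of the expected overlap, we refer to \cite{LM,CMX,RR} and the references there.

The free energy at fixed overlap with a reference configuration is the Franz--Parisi potential \cite{FP}. El Alaoui and Krzakala \cite{EK} bounded it by Guerra's interpolation in the rank-one spiked Wigner model. The result closest to Parts \eqref{i.1}--\eqref{i.3} is that of Yang, Wee, and Fan \cite[Corollary~2.3]{YWF}. They extend this method to quadratic models over compact groups and prove exponential concentration up to symmetry, which they express through a relative entropy. The function $\kappa$ in Section~\ref{s.conc} plays the same role here. Both works rely on the convexity of the covariance.

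The idea that replaces convexity comes from Mourrat \cite{Mourrat}: a spin glass free energy is a supersolution of a Hamilton--Jacobi equation, because the Ghirlanda--Guerra identities \cite{GG} hold at contact points. His equation is infinite-dimensional, and his proof uses Panchenko's synchronization \cite{Panchenko}. The free energy of non-convex vector spin glasses has since been identified, see \cite{CHI}. We use none of these results. The finite-dimensional inequality that we need has a short direct proof, and we integrate it by a version of the mean value inequality of Clarke and Ledyaev \cite{CL}.

For the rank-one spiked Wigner model, the limit variance of the overlap was found by El Alaoui, Krzakala, and Jordan \cite{EKJ}, and a central limit theorem was proved by Camilli, Contucci, and Mingione \cite{CCM}. Like them, we use the cavity method in the style of Talagrand \cite{Talagrand}. In our setting, the overlap is a non-symmetric matrix and $\nabla^2\H$ has no sign. The new point in Part \eqref{i.4} is that the cavity equations are still solvable.

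\section{Maximizers of the Hopf formula}

We first identify the zeros of $I$.

\begin{lemma}\label{l.zeros}
If $\left(\begin{smallmatrix}q&M\\M^\T&\rho\end{smallmatrix}\right)\in S^{2D}_+$, then
\begin{equation}\label{e.nonneg}
f(t,h)+\psi^*(q)+\xi(\rho)-2\xi(M)\ge0 .
\end{equation}
In case of equality, $q\in\mc M$, $M^{\otimes p}A=q^{\otimes p}A$, and $Mh=qh$. The function $I$ is nonnegative, vanishes on $\mc M$, and has compact sublevel sets. The infimum in \eqref{e.I} is attained whenever it is finite.
\end{lemma}

\begin{proof}
Write $q=u^\T u$, $M=u^\T v$, and $\rho=v^\T v$ with $u,v\in\R^{2D\times D}$. By \eqref{e.kernel}, the left-hand side of \eqref{e.nonneg} equals
\[
\big[f(t,h)-\xi(q)+\psi^*(q)\big]+t|u^{\otimes p}A-v^{\otimes p}A|^2+|(u-v)\sqrt h|^2 .
\]
All three terms are nonnegative. If they vanish, then $q\in\mc M$, $v^{\otimes p}A=u^{\otimes p}A$, and $vh=uh$. We multiply the last two relations on the left by $(u^\T)^{\otimes p}$ and by $u^\T$, respectively.

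For $M\in\mc M$, the choice $q=\rho=M$ gives $I(M)=0$. Finally, the admissible triples $(q,M,\rho)$ in \eqref{e.I} form a compact set, on which the functional is lower semi-continuous.
\end{proof}

Kronecker products of positive semi-definite matrices are positive semi-definite. So for $q,d\in S^D_+$, the polynomial $s\mapsto\H(q+sd)$ has nonnegative coefficients, and $(q+d)^{\otimes p}\ge q^{\otimes p}$. It follows that $\nabla\H(q)\in S^D_+$, and that
\begin{equation}\label{e.flat}
\H(q+d)=\H(q)\quad\Longrightarrow\quad\nabla\H(q+d)\cdot d=0\ \text{ and }\ (q+d)^{\otimes p}A=q^{\otimes p}A .
\end{equation}

\begin{proposition}[Properties of maximizers]\label{p.max}
The following holds.
\begin{enumerate}[label={\rm(\alph*)}]
\item Each $q\in\mc M$ is a subgradient of $\psi$ at $\nabla\xi(q)$. In particular, $q=\nabla\psi(\nabla\xi(q))$ if $\nabla\xi(q)\in S^D_{++}$.
\item The set $\mc M$ has a greatest element $q_\star$.
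\item If $f(\cdot,h)$ is differentiable at $t$, then $q^{\otimes p}A=q_\star^{\otimes p}A$ and $qh=q_\star h$ for all $q\in\mc M$. If also $k_\star\in S^D_{++}$, then $\mc M=\{q_\star\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $k=\nabla\xi(q)$. Since $\psi^*$ is convex, first-order optimality along segments shows that $q$ maximizes $q'\mapsto k\cdot q'-\psi^*(q')$ over $S^D_+$. By \eqref{e.hopf} at time $0$, we get $k\cdot q-\psi^*(q)=\psi(k)$, which is the claim.

(b) If $h\le h'$, the linear channel at $h$ can be simulated from the one at $h'$. By \eqref{e.grad} and the conditional Jensen inequality, $\nabla_h\bar F_N(t,h)\le\nabla_h\bar F_N(t,h')$. Hence, for $a\in S^D_+$ and $q\in\mc M$,
\[
f(t,h'+a)-f(t,h')\ge f(t,h+a)-f(t,h)\ge a\cdot q .
\]
Choose points $h_n\in h+S^D_{++}$ tending to $h$ at which the convex function $f(t,\cdot)$ is differentiable. The display gives $\nabla_hf(t,h_n)\ge q$ for every $q\in\mc M$. The matrix $\nabla_hf(t,h_n)$ is the maximizer in \eqref{e.hopf} at $(t,h_n)$, so any limit point of these matrices lies in $\mc M$.

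(c) Every $q\in\mc M$ satisfies $\H(q)=\partial_tf(t,h)$. So \eqref{e.flat} applies with $d=q_\star-q$. It gives the first identity, and also
\[
\psi^*(q_\star)-\psi^*(q)=\xi(q_\star)-\xi(q)=h\cdot d=k_\star\cdot d .
\]
Thus $q$, like $q_\star$, is a subgradient of $\psi$ at $k_\star$. Differentiating $\lambda\mapsto\psi(\lambda k_\star)$ at $1$, we get $k_\star\cdot q=k_\star\cdot q_\star$. Therefore $h\cdot d=k_\star\cdot d=0$. All these matrices are positive semi-definite, so $dh=dk_\star=0$.
\end{proof}

Under (HS), let $m\in\R^D$ (a column vector) and $\mathsf C\in S^D_+$ be the posterior mean and covariance in the model with $N=1$ and parameters $(0,k)$. The function $\psi$ is smooth on $S^D_{++}$, and Gaussian integration by parts gives the standard formulas
\begin{equation}\label{e.hess}
\nabla\psi(k)=\E[mm^\T],\qquad\nabla^2\psi(k)\,a=2\E[\mathsf Ca\mathsf C].
\end{equation}

\begin{lemma}\label{l.regular}
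Under {\rm(HS)}, the point $(t,h)$ is regular for almost every $h$, and for every $h\in S^D_{++}$ if $t\|\nabla\H(\nabla\psi)\|_{\mathrm{Lip}}<1$.
\end{lemma}

\begin{proof}
Let $h\in S^D_{++}$. By Proposition~\ref{p.max}(a), each $q\in\mc M$ has the form $\nabla\psi(k)$, where $k=\nabla\xi(q)$ is a preimage of $h$ under the smooth map $k\mapsto k-t\nabla\H(\nabla\psi(k))$ on $S^D_{++}$. The differential of this map at $k_\star$ is the adjoint of the operator in the definition of regularity. By Sard's theorem, almost every $h$ is a regular value. Also, $\mc M$ is a singleton wherever $f(t,\cdot)$ is differentiable. This proves the first claim. Under the Lipschitz condition, the map is injective and its differential is always invertible.
\end{proof}

\begin{remark}\label{r.large}
Assume (HS) and $\nabla\H(\Sigma)\in S^D_{++}$. Since $\psi(a)\le a\cdot\Sigma$, we have $q_\star\le\Sigma$. The matrices $\nabla\psi(\lambda\Id)$ lie in the domain of $\psi^*$ and tend to $\Sigma$ as $\lambda\to\infty$. Using them as competitors in \eqref{e.hopf}, we find that $\H(q_\star)\to\H(\Sigma)$ as $t\to\infty$. By \eqref{e.flat}, $q_\star\to\Sigma$. Hence $k_\star\in S^D_{++}$ for large $t$, even if $h=0$.
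\end{remark}

\section{A free energy bound for general reference measures}\label{s.sg}

There is no signal in this section. Let $\mu_N$ be nonzero finite measures on $[-1,1]^{N\times D}$, with $N$ in an infinite set of integers. We assume that $x^\T x/N$ converges to a matrix $\Lambda$, uniformly on the support of $\mu_N$. For $(s,k)\in\R_+\times S^D_+$, let
\begin{gather*}
\mc E_N(s,k,x)=\sqrt{\tfrac{2s}{N^{p-1}}}\,(x^{\otimes p}A)\cdot W+\sqrt{2k}\cdot(x^\T Z)-Ns\H\big(\tfrac{x^\T x}N\big)-k\cdot(x^\T x),\\
g_N(s,k)=-\frac1N\E\log\int e^{\mc E_N(s,k,x)}\dd\mu_N(x).
\end{gather*}
By Gaussian integration by parts, the two partial derivatives of $g_N$ are the averages of $\H(R_{12})$ and of $R_{12}$. So the $g_N$ are uniformly Lipschitz, and nondecreasing in $k$. We assume that they converge pointwise to a real-valued function $g$.

\begin{proposition}\label{p.sg}
Let $\mc P\subseteq S^D_+\times\R$ be a convex set such that $r\le g(0,k)$ for all $(k,r)\in\mc P$. Then there is $\rho\in\mc B$ such that
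\[
g(t,h)\ge\xi(\rho)+\sup_{(k,r)\in\mc P}\{r-k\cdot\rho\}.
\]
\end{proposition}

The main step is the following supersolution property.

\begin{lemma}\label{l.contact}
Let $\phi$ be a smooth function such that $g-\phi$ has a local minimum at $(s,k)\in\R_{++}\times S^D_{++}$. Then $\rho=\nabla_k\phi(s,k)$ belongs to $\mc B$, and $\partial_s\phi(s,k)\ge\H(\rho)$.
\end{lemma}

\begin{proof}
\emph{Step 1: consequences of the contact.} For $\beta\in\R$ and $b\in\R^{D\times D}$, consider the convex function
\[
\hat F_N(\beta,b)=\frac1N\log\int\exp\Big(\beta N^{-\frac{p-1}2}(x^{\otimes p}A)\cdot W+b\cdot(x^\T Z)\Big)\dd\mu_N(x).
\]
By Gaussian concentration, it converges pointwise in $L^1$ to
\[
\hat F(\beta,b)=-g\big(\tfrac12\beta^2,\tfrac12bb^\T\big)+\tfrac12\beta^2\H(\Lambda)+\tfrac12bb^\T\cdot\Lambda .
\]
Now take $(\beta,b)=(\sqrt{2s},\sqrt{2k})$. In this proof, $\la\cdot\ra$ is the Gibbs measure associated with $\hat F_N(\beta,b)$. At this point, the convex function $\hat F$ is touched from above by a smooth function. It is therefore differentiable there, with
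\[
\partial_\beta\hat F=\beta\big(\H(\Lambda)-\partial_s\phi\big),\qquad\nabla_b\hat F=(\Lambda-\rho)b .
\]
By convexity, these are the limits of $\partial_\beta\E\hat F_N=\beta\E\la\H(R_{11})-\H(R_{12})\ra$ and $\nabla_b\E\hat F_N=\E\la R_{11}-R_{12}\ra b$. Hence
\begin{equation}\label{e.contact}
\E\la\H(R_{12})\ra\to\partial_s\phi(s,k),\qquad\E\la R_{12}\ra\to\rho\in\mc B .
\end{equation}

Next, let $e\in\R^{D\times D}$ and $J=e\cdot(x^\T Z/N-\nabla_b\hat F)$. For $\lambda>0$, Jensen's inequality applied to $\la e^{\lambda N|J|}\ra$ gives
\[
\la|J|\ra\le\frac{\log2}{\lambda N}+\frac1\lambda\max_\pm\Big\{\hat F_N(\beta,b\pm\lambda e)-\hat F_N(\beta,b)\mp\lambda e\cdot\nabla_b\hat F\Big\}.
\]
Letting $N\to\infty$ and then $\lambda\to0$, we get $\E\la|J|\ra\to0$. That is, $x^\T Z/N$ concentrates at $(\Lambda-\rho)b$.

Let $\Theta$ be a deterministic function of $x^1,\dots,x^n$, bounded uniformly in $N$. Integration by parts gives
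\[
\E\big\la\Theta\,(x^1)^\T Z/N\big\ra=\E\Big\la\Theta\Big(\sum_{l=1}^nR_{1l}-nR_{1,n+1}\Big)\Big\ra b .
\]
Since $b$ is invertible and $R_{11}\to\Lambda$, we obtain the Ghirlanda--Guerra identities
\begin{equation}\label{e.GG}
\E\Big\la\Theta\Big(nR_{1,n+1}-\sum_{l=2}^nR_{1l}-\rho\Big)\Big\ra\to0 .
\end{equation}

\emph{Step 2: the centered overlap.} Put $T_{ll'}=\frac1N(x^l-\la x\ra)^\T(x^{l'}-\la x\ra)$. Let $\Theta$ depend on $x^1,x^2$ only, and write $[R]=\E\la\Theta(R-\rho)\ra$. Up to $o(1)$, relabeling the replicas in \eqref{e.GG} and transposing gives
\[
[R_{13}]=[R_{32}]=\tfrac12[R_{12}],\qquad[R_{31}]=\tfrac12[R_{21}],\qquad3[R_{34}]=[R_{31}]+[R_{32}].
\]
Since $\E\la\Theta T_{12}\ra=[R_{12}]-[R_{13}]-[R_{32}]+[R_{34}]$, we get
\begin{equation}\label{e.T}
\E\la\Theta T_{12}\ra=\tfrac16\E\la\Theta(R_{12}+R_{21}-2\rho)\ra+o(1).
\end{equation}

\emph{Step 3: the overlap is asymptotically symmetric.} Fix $i,j$ and write $M^{\mathsf a}=M_{ij}-M_{ji}$ for a matrix $M$. Let $U_l=((x^l)^\T\la x\ra/N)^{\mathsf a}$. Then $\la U_l\ra=0$, $|U_l|\le2$, and
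\[
R_{ll'}^{\mathsf a}=T_{ll'}^{\mathsf a}+U_l-U_{l'} .
\]
The leading term on the right of \eqref{e.T} is a symmetric matrix. Taking $\Theta=R_{12}^{\mathsf a}$, we find that $\E\la(T_{12}^{\mathsf a})^2\ra=\E\la R_{12}^{\mathsf a}T_{12}^{\mathsf a}\ra\to0$.

The antisymmetric part of \eqref{e.GG} now reads $\E\la\Theta\sum_{l\le n}U_l\ra\to0$. We apply this to $\Theta=\max_{l\le n}\frac1n\sum_{l'\le n}R_{ll'}^{\mathsf a}$, which equals $\max_{l\le n}U_l-\frac1n\sum_{l\le n}U_l$ up to $o(1)$ in $L^2$. Let $d_n=\E\la\max_{l\le n}U_l\ra\in[0,2]$. For $n\ge2$, we get
\begin{align*}
\E\la U_1^2\ra+o(1)&=n\E\big\la U_n\max_{l\le n}U_l\big\ra\\
&=n\E\big\la U_n\big(\max_{l\le n}U_l-\max_{l<n}U_l\big)\big\ra\le2n(d_n-d_{n-1}).
\end{align*}
Dividing by $n$ and summing gives $\limsup_N\E\la U_1^2\ra\sum_{n=2}^{n_0}n^{-1}\le4$ for every $n_0$. So $\E\la U_1^2\ra\to0$, and hence $\E\la|R_{12}-R_{21}|^2\ra\to0$.

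\emph{Step 4: conclusion.} Along a subsequence, $\E\la R_{12}^{\otimes j}\ra$ converges to some $\rho_j$ for every $j\le p$, and $\rho_1=\rho$. We use the entries of $R_{12}^{\otimes j}$ as $\Theta$ in \eqref{e.T}. By Step~3, for $1\le j<p$,
\[
\rho_{j+1}-\rho_j\otimes\rho=3\lim\E\la R_{12}^{\otimes j}\otimes T_{12}\ra .
\]
We have $\la R_{12}^{\otimes j}\otimes T_{12}\ra=N^{-j-1}\omega^\T\omega$ with $\omega=\la x^{\otimes j}\otimes(x-\la x\ra)\ra$, so this limit is positive semi-definite. By induction, $\rho_p\ge\rho^{\otimes p}$. Then \eqref{e.contact} gives $\partial_s\phi=(AA^\T)\cdot\rho_p\ge\H(\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.sg}]
Fix $\eps>0$ and points $(k_i,r_i)\in\mc P$, $1\le i\le n$. Since $\mc B$ is compact, it suffices to find $\rho\in\mc B$ such that
\begin{equation}\label{e.finite}
g(t,h)+(D+1)\eps\ge\xi(\rho)+r_i-k_i\cdot\rho,\qquad1\le i\le n .
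\end{equation}
Put $z_0=(t,h+\eps\Id)$, $r_0=g(z_0)+\eps$, and $z_i=(0,k_i+\eps\Id)$. For a probability vector $\lambda=(\lambda_0,\dots,\lambda_n)$, let $z(\lambda)=\sum\lambda_iz_i$ and $r(\lambda)=\sum\lambda_ir_i$. For $\delta>0$, let $(z,\lambda)$ minimize
\[
g(z)-r(\lambda)+\frac1{2\delta}|z-z(\lambda)|^2,\qquad z\in\R_+\times S^D_+ .
\]
Since $g$ is Lipschitz, a minimizer exists and satisfies $|z-z(\lambda)|=O(\delta)$. The choice $\lambda_0=1$, $z=z_0$ shows that the minimum is at most $-\eps$. So $g(z(\lambda))-r(\lambda)\le-\eps/2$ for small $\delta$.

On the other hand, the continuous function $g(z(\cdot))-r(\cdot)$ is nonnegative on the face $\{\lambda_0=0\}$, because $\mc P$ is convex and $g$ is nondecreasing in $k$. Hence $\lambda_0$ stays bounded away from zero as $\delta\to0$, and $z\in\R_{++}\times S^D_{++}$ for small $\delta$.

Write $(z(\lambda)-z)/\delta=(\alpha,\rho)$. By minimality in $z$ and Lemma~\ref{l.contact}, we have $\rho\in\mc B$ and $\alpha\ge\H(\rho)$. As $\lambda_0>0$, we may move mass from the index $0$ to the index $i$. Minimality in $\lambda$ then gives $(\alpha,\rho)\cdot(z_i-z_0)\ge r_i-r_0$, that is,
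\[
r_0\ge t\alpha+(h-k_i)\cdot\rho+r_i .
\]
Since $r_0\le g(t,h)+(D+1)\eps$, this proves \eqref{e.finite}.
\end{proof}

\section{Concentration of overlap}\label{s.conc}

The link with the previous section is the identity
\begin{equation}\label{e.split}
H_N(t,h,x)=\mc E_N(t,h,x)+2N\xi(Q),
\end{equation}
which follows from \eqref{e.kernel}. We will apply Proposition~\ref{p.sg} for a fixed signal, with $\mu_N$ a restriction of $P_N$. The lower bound on $g(0,\cdot)$ will come from mismatched linear channels.

For $\Gamma\in S^{2D}_+$, we write
\[
\Gamma=\begin{pmatrix}a&c\\c^\T&k\end{pmatrix}=\begin{pmatrix}B\\B'\end{pmatrix}\begin{pmatrix}B\\B'\end{pmatrix}^{\!\T},\qquad B,B'\in\R^{D\times2D}.
\]
Let $Z'$ be an independent $N\times2D$ standard Gaussian matrix. The law of $\sqrt2XB+Z'$ has density
\[
L_B(y)=\int\exp\big(\sqrt2\,xB\cdot y-|xB|^2\big)\dd P_N(x)
\]
with respect to the standard Gaussian measure. Define
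\[
\Psi_N(X,\Gamma)=\tfrac1N\E_{Z'}\log L_{B'}(\sqrt2XB+Z').
\]
By rotation invariance, this does not depend on the factorization of $\Gamma$. It is locally Lipschitz in $(B,B')$, uniformly in $N$ and $X$. Taking the factorization given by $\sqrt\Gamma$, we see that the functions $\Psi_N(X,\cdot)$ are equicontinuous.

Under (HS), let $\kappa(\Gamma)=\psi(a)-\E\Psi_1(X_1,\Gamma)$. This is the relative entropy of the law of $\sqrt2X_1B+Z_1'$ with respect to that of $\sqrt2X_1B'+Z_1'$. So $\kappa$ is continuous and nonnegative. By taking Fourier transforms, it vanishes exactly when $X_1B$ and $X_1B'$ have the same law. When (HS) is not assumed, we set $\kappa=0$.

We call a sequence of deterministic matrices $X^N\in[-1,1]^{N\times D}$, indexed by an infinite set of integers, \emph{typical} if
\[
\limsup_N\Psi_N(X^N,\Gamma)\le\psi(a)-\kappa(\Gamma)\qquad\text{for every }\Gamma\in S^{2D}_+ .
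\]
Given a closed set $\mc C\subseteq\R^{D\times D}$, let
\[
\varphi_N(X)=\frac1N\E_{W,Z}\log\int\one\{Q\in\mc C\}\,e^{H_N(t,h,x)}\dd P_N(x)\in[-\infty,\infty).
\]
By \eqref{e.split} and Jensen's inequality, $\varphi_N$ is bounded above uniformly in $N$ and $X$.

\begin{lemma}\label{l.typical}
Let $r\in\R$. Suppose that $\limsup_N\varphi_N(X^N)<f(t,h)-r$ for every typical sequence. Then, for some $\eps>0$, the probability that $\la\one\{Q\in\mc C\}\ra>e^{-(r+\eps)N}$ tends to zero. Under {\rm(HS)}, it does so exponentially fast.
\end{lemma}

\begin{proof}
We first show that, for fixed $\Gamma$ and $\delta>0$,
\begin{equation}\label{e.typical}
\P\big(\Psi_N(X,\Gamma)>\psi(a)-\kappa(\Gamma)+\delta\big)\to0 .
\end{equation}
Under (HS), $\Psi_N$ is an average of $N$ bounded i.i.d.\ variables with mean $\psi(a)-\kappa(\Gamma)$, and Hoeffding's inequality gives an exponential bound. In general, put $y=\sqrt2XB+Z'$. Then $\frac1N\log L_B(y)$ has the law of $F_N(0,a)$, so it converges in probability to $\psi(a)$. Since $\E[L_{B'}(y)/L_B(y)]=1$, Markov's inequality shows that $\frac1N\log L_{B'}(y)\le\psi(a)+\delta/2$ with probability tending to one. Gaussian concentration in $Z'$ yields \eqref{e.typical}.

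Let $(\Gamma_j)$ be dense in $S^{2D}_+$. Let $\Omega_{N,n}$ be the set of $X$ such that $\Psi_N(X,\Gamma_j)\le\psi(a_j)-\kappa(\Gamma_j)+1/n$ for all $j\le n$. There is $n$ such that
\[
\varphi_N\le f(t,h)-r-1/n\quad\text{on }\Omega_{N,n},\text{ for all }N\ge n .
\]
Indeed, otherwise a diagonal choice produces a sequence that is typical, by equicontinuity, and that violates the hypothesis.

Set $\eps=1/(3n)$. By \eqref{e.typical} and Gaussian concentration in $(W,Z)$, with probability tending to one,
\[
\frac1N\log\int\one\{Q\in\mc C\}\,e^{H_N}\dd P_N\le f(t,h)-r-2\eps .
\]
Also $F_N(t,h)\ge f(t,h)-\eps$ with probability tending to one, and the claim follows. Under (HS), all exceptional probabilities are exponentially small. For the last one, we use Gaussian concentration given $X$, and the bounded differences inequality for $\E[F_N\,|\,X]$. The latter applies because, by \eqref{e.split}, changing one row of $X$ changes $H_N$ by $O(1)$.
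\end{proof}

\begin{lemma}\label{l.FP}
Let $(X^N)$ be typical, with $\ell=\limsup_N\varphi_N(X^N)>-\infty$. There is $M\in\mc C$ with the following property. For every concave $w:S^{2D}_+\to\R$ with $w\le\kappa$, there is $\rho\in\mc B$ such that
\begin{equation}\label{e.FP}
2\xi(M)-\ell\ge\xi(\rho)+\sup_{\Gamma\in S^{2D}_+}\big\{2c\cdot M-k\cdot\rho-\psi(a)+w(\Gamma)\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Split the set $\{x:Q\in\mc C\}$ into cells, according to the position of $(Q,x^\T x/N)$ in a grid of mesh $1/N$. There are polynomially many cells. The free energy of each cell of positive measure is a $CN^{-1/2}$-Lipschitz function of $(W,Z)$. So the expected maximum of these free energies exceeds the maximum of their expectations by at most $C\sqrt{\log N/N}$. Hence some cell has expected free energy $\varphi_N(X^N)+o(1)$. Let $\mu_N$ be the restriction of $P_N$ to this cell.

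We pass to a subsequence along which $\varphi_N(X^N)\to\ell$, and along which $Q\to M\in\mc C$ and $x^\T x/N\to\Lambda$ uniformly on the cell. By \eqref{e.split}, $g_N(t,h)\to2\xi(M)-\ell$. By the Arzel\`a--Ascoli theorem, we may assume that $g_N\to g$. We are now in the setting of Section~\ref{s.sg}.

The exponent in $L_{B'}(\sqrt2XB+Z')$ is
\[
\sqrt2\,xB'\cdot Z'-|xB'|^2+2Nc\cdot Q ,
\]
and its first two terms have the law of $\mc E_N(0,k,\cdot)$. Restricting the integral to the cell gives $\Psi_N(X^N,\Gamma)\ge2c\cdot M-g_N(0,k)+o(1)$. By typicality,
\[
g(0,k)\ge2c\cdot M-\psi(a)+w(\Gamma)\qquad\text{for every }\Gamma\in S^{2D}_+ .
\]
The right-hand side is concave in $\Gamma$, and $k$ is linear in $\Gamma$. So the pairs $(k,r)$ such that $r$ is at most the right-hand side, for some $\Gamma$ with lower right block $k$, form a convex set. We apply Proposition~\ref{p.sg} to this set.
\end{proof}

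To use \eqref{e.FP}, suppose that it holds with $w=0$. If $\rho v=0$, we test it with $\Gamma=\binom{Mv}{\lambda v}\binom{Mv}{\lambda v}^{\!\T}$ and let $\lambda\to\infty$, which forces $Mv=0$. Thus $\ker\rho\subseteq\ker M$. With $\rho^+$ the pseudo-inverse of $\rho$, set
\[
q(\rho)=M\rho^+M^\T,\qquad\Gamma(a,\rho)=\begin{pmatrix}\Id\\\rho^+M^\T\end{pmatrix}a\begin{pmatrix}\Id\\\rho^+M^\T\end{pmatrix}^{\!\T},\quad a\in S^D_+ .
\]
By the Schur complement criterion, $\left(\begin{smallmatrix}q(\rho)&M\\M^\T&\rho\end{smallmatrix}\right)\in S^{2D}_+$. For $\Gamma=\Gamma(a,\rho)$, we have
\begin{equation}\label{e.test}
2c\cdot M-k\cdot\rho=a\cdot q(\rho).
\end{equation}
Taking the supremum over $a$, we deduce from \eqref{e.FP} that
\begin{equation}\label{e.FP0}
f(t,h)-\ell\ge f(t,h)+\psi^*(q(\rho))+\xi(\rho)-2\xi(M).
\end{equation}
In particular, $\psi^*(q(\rho))<\infty$, so $q(\rho)\in\mc B$.

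\begin{proposition}[Large deviation bound]\label{p.ldp}
Part \eqref{i.1} of Theorem~\ref{t.main} holds.
\end{proposition}

\begin{proof}
Let $r<\inf_{\mc C}I$. For a typical sequence, either $\ell=-\infty$, or \eqref{e.FP0} gives $\ell\le f(t,h)-I(M)<f(t,h)-r$. Lemma~\ref{l.typical} yields the first claim.

Now take $\mc C=\{M:\mathrm{dist}(M,\{I=0\})\ge\eps\}$. By Lemma~\ref{l.zeros}, $\inf_{\mc C}I>0$. So we may choose $r>0$, and the concentration follows.
\end{proof}

The function $I$ only takes into account the symmetries of the channels. To see those of the prior, we use a nonzero $w$.

\begin{proposition}[Limit law of overlap]\label{p.haar}
Under the assumptions of Part \eqref{i.3} of Theorem~\ref{t.main}, $Q$ concentrates on $q_\star\mc G$ exponentially fast. It converges in law to $q_\star\gamma$, with $\gamma$ Haar distributed on $\mc G$.
\end{proposition}

\begin{proof}
By Proposition~\ref{p.max}, $\mc M=\{q_\star\}$ and $q_\star=\nabla\psi(k_\star)$. The posterior of a single row is equivalent to $P_1$, so the matrix $\mathsf C$ in \eqref{e.hess} is invertible. Hence $\nabla^2\psi(k_\star)$ is positive definite, and
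\[
q_\star\ge\int_0^1\nabla^2\psi(sk_\star)\,k_\star\dd s\in S^D_{++}.
\]

Let $\mc C=\{M:\mathrm{dist}(M,q_\star\mc G)\ge\eps\}$. By Lemma~\ref{l.typical} with $r=0$, the concentration follows if no typical sequence has $\ell\ge f(t,h)$. Suppose that one does, and let $M\in\mc C$ be given by Lemma~\ref{l.FP}.

Let $\rho$ satisfy \eqref{e.FP} with $w=0$. By \eqref{e.FP0} and the equality case in Lemma~\ref{l.zeros},
\[
M\rho^+M^\T=q_\star,\qquad M^{\otimes p}A=q_\star^{\otimes p}A,\qquad Mh=q_\star h .
\]
So $M$ and $\rho$ are invertible, and $\rho$ must equal $\rho_\star=M^\T q_\star^{-1}M$. The matrix $\gamma_0=q_\star^{-1}M$ satisfies the first two conditions defining $\mc G$. Since $M\notin q_\star\mc G$, the law of $X_1\gamma_0$ is not $P_1$. The matrix $\Gamma_\star=\Gamma(k_\star,\rho_\star)$ has the factorization $B=(\sqrt{k_\star},0)$, $B'=\gamma_0^{-1}B$. Therefore $\kappa(\Gamma_\star)>0$.

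Choose $\delta>0$ such that $\kappa\ge\delta^2$ within distance $\delta$ of $\Gamma_\star$. For $\eta\in(0,1]$, the function
\[
w_\eta(\Gamma)=\eta\big(\delta^2-|\Gamma-\Gamma_\star|^2\big)
\]
is concave and at most $\kappa$. Let $\rho_\eta$ satisfy \eqref{e.FP} with $w=w_\eta$. Every limit point of $\rho_\eta$ as $\eta\to0$ satisfies \eqref{e.FP} with $w=0$. Hence $\rho_\eta\to\rho_\star$ and $q(\rho_\eta)\to q_\star$. By the inverse function theorem, for small $\eta$ we can write $q(\rho_\eta)=\nabla\psi(a_\eta)$ with $a_\eta\to k_\star$. Then $\Gamma(a_\eta,\rho_\eta)\to\Gamma_\star$, so $w_\eta$ is positive at $\Gamma(a_\eta,\rho_\eta)$ for small $\eta$. Testing \eqref{e.FP} with this matrix and using \eqref{e.test}, we get
\[
2\xi(M)-f(t,h)>\xi(\rho_\eta)+a_\eta\cdot q(\rho_\eta)-\psi(a_\eta)=\xi(\rho_\eta)+\psi^*(q(\rho_\eta)).
\]
This contradicts \eqref{e.nonneg}, and the concentration is proved.

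Finally, both $P_N$ and $H_N(t,h,\cdot)$ are invariant under $x\mapsto x\gamma$ for $\gamma\in\mc G$. So for a continuous function $\theta$, we have $\la\theta(Q)\ra=\la\int_{\mc G}\theta(Q\gamma)\dd\gamma\ra$. The integral is a continuous function of $Q$, equal to $\int_{\mc G}\theta(q_\star\gamma)\dd\gamma$ on $q_\star\mc G$. This gives the limit law.
\end{proof}

\section{Fluctuations of overlap}

In this section, we assume (HS) and that $(t,h)$ is regular. We write $q=q_\star$, $k=k_\star$, and $\nu=\E\la\cdot\ra$. Let $m$ and $\mathsf C$ be as in \eqref{e.hess}, so that $\E[mm^\T]=q$. We define linear operators on $\R^{D\times D}$ by $\mc K=2t\nabla^2\H(q)$, $\tau M=M^\T$, and
\[
\mc AM=\E[\mathsf CM\mathsf C],\qquad\mc VM=\E[\mathsf CMmm^\T],\qquad\mc UM=\E\big[(mm^\T-q)\,(mm^\T\cdot M)\big].
\]
The operators $\mc K$ and $\mc A$ are self-adjoint and commute with $\tau$. By \eqref{e.hess}, regularity says that $1-\mc{AK}$ is invertible on $S^D$.

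\begin{proposition}[Central limit theorem]\label{p.clt}
The operators $1-\mc{AK}$ and $\mc L=1-\mc{AK}+\mc{VK}\tau$ are invertible on $\R^{D\times D}$. Let $\mc J=(1-\mc{AK})^{-1}$, let $\mc J^*$ be its adjoint, and let $\mc W=\mc L^{-1}\mc V\mc J^*$. Then $\sqrt N(Q-q)$ converges, in law and with its second moments, to the centered Gaussian matrix with covariance operator
\begin{equation}\label{e.cov}
\mc S=\mc A\mc J^*+\mc W+\tau\mc W\tau+\mc J\mc U\mc J^*+\mc J(1+\tau)\mc{VK}\tau\mc W(1+\tau).
\end{equation}
Moreover, $\nu(Q)=q+O(N^{-1})$.
\end{proposition}

We work with $\zeta_{ll'}=\sqrt N(R_{ll'}-q)$. We decompose $R_{ll'}-q=G+V_l+V_{l'}^\T+T_{ll'}$, where
\[
G=\tfrac1N\la x\ra^\T\la x\ra-q,\qquad V_l=\tfrac1N(x^l-\la x\ra)^\T\la x\ra,\qquad T_{ll'}=\tfrac1N(x^l-\la x\ra)^\T(x^{l'}-\la x\ra).
\]
For $l\ne l'$, entries of two different terms are orthogonal under $\nu$.

Regularity only concerns symmetric matrices. The next lemma controls the other directions. Let $T^{\mathrm s}$ and $T^{\mathrm a}$ be the symmetric and antisymmetric parts of $T_{12}$.

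\begin{lemma}\label{l.ward}
We have $\nu(|V_1|^2)+\nu(|T^{\mathrm a}|^2)\le\nu(|T^{\mathrm s}|^2)+C/N$.
\end{lemma}

\begin{proof}
Let $b=\sqrt{2h}$, $a\in\R^{D\times D}$, and $e=a^\T b^{-1}$. View $\omega=\la x\ra e$ as a vector field in the variable $Z$, with $X$ and $W$ fixed. Two integrations by parts give
\[
\E\big[(\omega\cdot Z-\operatorname{div}\omega)^2\big]=\E|\omega|^2+\E\sum_{\alpha,\beta}\partial_\alpha\omega_\beta\,\partial_\beta\omega_\alpha ,
\]
where $\alpha,\beta$ run over the entries of $Z$. Here $\partial_\alpha\omega_\beta$ is the posterior covariance of $(xb)_\alpha$ and $(xe)_\beta$. So the right-hand side is at most $CN|a|^2+N^2\nu\big((a\cdot T_{12})(a\cdot T_{12}^\T)\big)$.

On the left, $Z=\bar Y-Xb$, while $\omega$ and $\operatorname{div}\omega$ are functions of $(Y,\bar Y)$. The left-hand side is therefore at least the expected conditional variance of $\omega\cdot Xb$ given $(Y,\bar Y)$, which is $N^2\nu((a\cdot V_1)^2)$. We sum over an orthonormal basis of matrices $a$ and use $T_{12}\cdot T_{12}^\T=|T^{\mathrm s}|^2-|T^{\mathrm a}|^2$.
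\end{proof}

Let $\theta$ be a smooth function on $\R^{D\times D}$ with bounded first and second derivatives, and let $\Theta=\theta(\zeta_{12})$. Put
\begin{gather*}
\bg=\sqrt N\nu(G\Theta),\qquad\bv_l=\sqrt N\nu(V_l\Theta),\qquad\bt=\sqrt N\nu(T_{12}\Theta),\\
\bd=\nu(\nabla\theta(\zeta_{12})),\qquad\be=\bd+\mc K\bt .
\end{gather*}
The matrix $\bg$ is symmetric, and $\bv_l=0$ for $l\ge3$. For $l<l'$,
\begin{equation}\label{e.z}
z_{ll'}:=\nu(\zeta_{ll'}\Theta)=\bg+\bv_l+\bv_{l'}^\T+\bt\,\one\{(l,l')=(1,2)\}.
\end{equation}
Finally, let $\Delta=1+\sum_{l<l'\le8}|\zeta_{ll'}|$ and $\eps_N=N^{-1/2}\nu\big((1+|\Theta|)\Delta^2\big)$.

\begin{lemma}[Cavity equations]\label{l.cavity}
The following relations hold up to errors $O(\eps_N)$, with constants that depend on $\theta$ only through the bounds on its derivatives:
\begin{gather}
(1-\mc{AK})\bt=\mc A\bd,\label{e.c1}\\
\mc L\bv_1=\mc V\be,\qquad\mc L\bv_2=\mc V\tau\be,\label{e.c2}\\
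(1-\mc{AK})\bg=\mc U\be+(1+\tau)\mc{VK}\tau(\bv_1+\bv_2).\label{e.c3}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: interpolation.} Let $\sigma^l\in\R^D$ be the last row of $x^l$, written as a column. Put $\mathsf s_{ll'}=\sigma^l(\sigma^{l'})^\T$, $R^-_{ll'}=R_{ll'}-\mathsf s_{ll'}/N$, and $\zeta^-_{ll'}=\sqrt N(R^-_{ll'}-q)$.

Our observations have the form $\Phi_1(X)+\text{noise}$, with $\Phi_1(x^1)\cdot\Phi_1(x^2)=2N\xi(R_{12})$. Let $\Phi_0(x)$ consist of $\sqrt{2k}\,\sigma$, where $\sigma$ is the last row of $x$, together with $\Phi_1$ evaluated at $x$ with its last row set to zero. For $s\in[0,1]$, let $\nu_s$ be the average $\E\la\cdot\ra$ for the Gaussian channel with signal map $\Phi_s=(\sqrt s\,\Phi_1,\sqrt{1-s}\,\Phi_0)$. Then $\nu_1=\nu$. Under $\nu_0$, the family $(\sigma^l)$ is independent of the other rows, and is distributed as replicas from the one-row posterior with mean $m$ and covariance $\mathsf C$.

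Since $k=\nabla\xi(q)$, the derivative in $s$ of $\Phi_s(x^l)\cdot\Phi_s(x^{l'})$ is
\begin{equation}\label{e.u}
\begin{split}
u_{ll'}&=2N\big(\xi(R_{ll'})-\xi(R^-_{ll'})\big)-2k\cdot\mathsf s_{ll'}\\
&=N^{-1/2}\,\mathsf s_{ll'}\cdot\mc K\zeta^-_{ll'}+O(\Delta^2/N),\qquad l<l'\le8 .
\end{split}
\end{equation}
It is bounded, and it is also $O(N^{-1/2}\Delta)$.

Let $y$ be a standard Gaussian vector, $\pi_s(x)=\exp(\Phi_s(x)\cdot y-\frac12|\Phi_s(x)|^2)$, and $\mathsf Z_s=\int\pi_s\dd P_N$. Since $\mathsf Z_s$ is the density of the observations, any bounded function $O$ of $n$ replicas satisfies
\[
\nu_s(O)=\E\Big[\mathsf Z_s^{1-n}\int O\prod_{l\le n}\pi_s(x^l)\dd P_N(x^l)\Big].
\]
We differentiate by Gaussian interpolation. The diagonal terms cancel against the normalization in $\pi_s$, and we get
\begin{equation}\label{e.der}
\frac{\mathrm d}{\mathrm ds}\nu_s(O)=\nu_s(O\,\mc D_nu),\qquad\mc D_nu=\sum_{j<j'\le n}\big(u_{jj'}-u_{j,n+1}-u_{j',n+1}+u_{n+1,n+2}\big).
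\end{equation}
By Gronwall's lemma, $\nu_s(|O|)\le C_n\nu(|O|)$. Applying \eqref{e.der} once or twice, we obtain
\begin{align}
\nu(O)&=\nu_0(O)+O\big(N^{-1/2}\nu(|O|\Delta)\big)&&\text{if }n\le6,\label{e.ord1}\\
\nu(O)&=\nu_0(O)+\nu_0(O\,\mc D_nu)+O\big(N^{-1}\nu(|O|\Delta^2)\big)&&\text{if }n\le4.\label{e.ord2}
\end{align}

\emph{Step 2: reduction to one row.} Let $l<l'\le4$ and $\Theta^-=\theta(\zeta^-_{12})$. By symmetry between the rows and Taylor's formula,
\begin{align*}
z_{ll'}&=\sqrt N\nu\big((\mathsf s_{ll'}-q)\Theta\big)\\
&=\sqrt N\nu\big((\mathsf s_{ll'}-q)\Theta^-\big)+\nu\big((\mathsf s_{ll'}-q)\,(\mathsf s_{12}\cdot\nabla\theta(\zeta_{12}^-))\big)+O(N^{-1/2}).
\end{align*}
We apply \eqref{e.ord2} and \eqref{e.u} to the first term, noting that $\nu_0((\mathsf s_{ll'}-q)\Theta^-)=0$. We apply \eqref{e.ord1} to the second term. The resulting $\nu_0$-averages factorize between the last row and the others. By \eqref{e.ord1} again, $\nu_0(\zeta^-_{jj'}\Theta^-)=z_{jj'}+O(\eps_N)$ for $j<j'\le6$, and $\nu_0(\nabla\theta(\zeta^-_{12}))=\bd+O(\eps_N)$. Therefore
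\begin{equation}\label{e.Xi}
z_{ll'}=\nu_0\big((\mathsf s_{ll'}-q)\,\Xi\big)+O(\eps_N),\qquad\Xi=\mathsf s_{12}\cdot\bd+\mc D_4\big[(\mathsf s_{jj'}\cdot\mc Kz_{jj'})_{j<j'}\big].
\end{equation}

\emph{Step 3: computation.} In \eqref{e.Xi}, we may replace $\sigma^5$ and $\sigma^6$ by their conditional mean $m$. Write $\sigma^j=m+\delta_j$. Set $\be_1=\be$, $\be_2=\be^\T$, $\be_3=\be_4=0$, and
\[
y_j=\be_j+\mc K\tau(\bv_1+\bv_2-\bv_j),\qquad y_{jj'}=\be\,\one\{(j,j')=(1,2)\}+\mc K(\bg+\bv_j+\bv_{j'}^\T).
\]
We insert \eqref{e.z} into $\Xi$. The terms containing $\bd$ or $\bt$ add up to $\mathsf s_{12}\cdot\be$. Apart from those, the pair $j<j'\le4$ contributes
\[
\delta_j\cdot\mc K(\bg+\bv_j+\bv_{j'}^\T)\,\delta_{j'}+\delta_j\cdot(\mc K\tau\bv_{j'})\,m+\delta_{j'}\cdot(\mc K\tau\bv_j)\,m .
\]
So $\Xi$ becomes
\[
m\cdot\be m+\sum_{j\le4}\delta_j\cdot y_jm+\sum_{j<j'\le4}\delta_j\cdot y_{jj'}\delta_{j'} .
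\]
Given the one-row observation, the $\delta_j$ are independent and centered, with covariance $\mathsf C$. Also $\mathsf s_{ll'}-q=(mm^\T-q)+\delta_lm^\T+m\delta_{l'}^\T+\delta_l\delta_{l'}^\T$. Hence
\[
z_{ll'}=\mc U\be+\mc Vy_l+\tau\mc Vy_{l'}+\mc Ay_{ll'}+O(\eps_N).
\]
We compare this with \eqref{e.z}. The equation for $z_{34}$ is \eqref{e.c3}. The equations for $z_{13}-z_{34}$ and $z_{23}-z_{34}$ are \eqref{e.c2}. The equation for $z_{12}-z_{13}-z_{23}^\T+z_{34}$ is $\bt=\mc A\be+O(\eps_N)$, which is \eqref{e.c1}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.clt}]
\emph{Step 1: the second moment is bounded.} Let $\mc S_G,\mc S_V,\mc S_T$ be the second moment operators of $\sqrt NG$, $\sqrt NV_1$, $\sqrt NT_{12}$. For instance, $\mc S_Ta=N\nu((a\cdot T_{12})T_{12})$. Put
\[
v_N=\nu(|\zeta_{12}|^2)=\tr\mc S_G+2\tr\mc S_V+\tr\mc S_T .
\]
For $\Theta=a\cdot\zeta_{12}$ with $|a|=1$, we have
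\[
\bd=a,\qquad\bt=\mc S_Ta,\qquad\bv_1=\mc S_Va,\qquad\bv_2=\mc S_V\tau a,\qquad\bg=\mc S_Ga .
\]
By H\"older's inequality, $\eps_N\le CN^{-1/2}\nu(1+|\zeta_{12}|^3)$. Since $\{I=0\}=\{q\}$, Proposition~\ref{p.ldp} gives, for each $\delta>0$,
\[
N^{-1/2}\nu(|\zeta_{12}|^3)\le\delta v_N+C_\delta Ne^{-c_\delta N}.
\]
Thus $\eps_N=o(1+v_N)$.

Exchanging the two replicas shows that $\mc S_T$ preserves $S^D$. So \eqref{e.c1} for symmetric $a$, together with regularity, gives $N\nu(|T^{\mathrm s}|^2)\le C+o(v_N)$. By Lemma~\ref{l.ward}, a bound of the same form holds for $\tr\mc S_T$ and $\tr\mc S_V$. Since $\bg$ is symmetric, \eqref{e.c3} and regularity give it for $\tr\mc S_G$ as well. Hence $v_N\le C+o(v_N)$, and $v_N$ is bounded.

\emph{Step 2: invertibility.} Along a subsequence, $\mc S_T$ and $\mc S_V$ converge, and we keep the same names for the limits. By \eqref{e.c1}, $(1-\mc{AK})\mc S_T=\mc A$. Therefore
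\[
(1-\mc{AK})(1+\mc S_T\mc K)=1,
\]
so $1-\mc{AK}$ is invertible and $1+\mc K\mc S_T=\mc J^*$. Then \eqref{e.c2} gives $\mc L\mc S_V=\mc V\mc J^*$. Thus the range of $\mc L$ contains that of $\mc V$. It then also contains the range of $\mc L-\mc{VK}\tau=1-\mc{AK}$, which is the whole space. So $\mc L$ is invertible.

\emph{Step 3: the limit law.} We can now solve \eqref{e.c1}--\eqref{e.c3} for a general $\theta$. Up to $O(\eps_N)$,
\begin{gather*}
\bt=\mc A\mc J^*\bd,\qquad\be=\mc J^*\bd,\qquad\bv_1=\mc W\bd,\qquad\bv_2=\mc W\tau\bd,\\
\bg=\mc J\mc U\mc J^*\bd+\mc J(1+\tau)\mc{VK}\tau\mc W(1+\tau)\bd .
\end{gather*}
By \eqref{e.z}, this means that
\[
\nu\big(\zeta_{12}\,\theta(\zeta_{12})\big)=\mc S\,\nu\big(\nabla\theta(\zeta_{12})\big)+O(\eps_N).
\]
For linear $\theta$, we get the convergence of the second moments to $\mc S$. For bounded $\theta$, Step~1 gives $\eps_N=O(N^{-1/2})$. The choice $\theta=1$ yields $\nu(R_{12})=q+O(N^{-1})$. Using sines and cosines, we see that $\chi_N(a)=\nu(e^{ia\cdot\zeta_{12}})$ satisfies
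\[
\nabla\chi_N(a)=-\chi_N(a)\,\mc Sa+O(N^{-1/2}),
\]
locally uniformly in $a$. Integrating along rays, we get $\chi_N(a)\to e^{-a\cdot\mc Sa/2}$. Since $Q$ has the law of $R_{12}$, the proof is complete.
\end{proof}

\section{Limits of minimal mean-square errors}

\begin{proposition}[Limit of MMSE]\label{p.mmse}
The assertions on $\MMSE_N$ and $\mmse_N$ in Parts \eqref{i.3} and \eqref{i.4} of Theorem~\ref{t.main} hold.
\end{proposition}

\begin{proof}
Expanding the squares and using \eqref{e.kernel} and the Nishimori identity, we have under (HS)
\[
\MMSE_N=\Sigma-\E\la Q\ra,\qquad\mmse_N=\E\,\H(X^\T X/N)-\E\la\H(Q)\ra .
\]
The claims on $\MMSE_N$ follow from Propositions~\ref{p.haar} and~\ref{p.clt}.

At a regular point, $Q-q_\star$ has mean $O(N^{-1})$ and second moment $O(N^{-1})$, by Proposition~\ref{p.clt}. The same is true of $X^\T X/N-\Sigma$, by independence of the rows. A second-order expansion of $\H$ at $q_\star$ and at $\Sigma$ gives the estimate on $\mmse_N$.
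\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{Barbier} J.~Barbier. Overlap matrix concentration in optimal Bayesian inference. \emph{Inf. Inference} 10 (2021). arXiv:1904.02808.

\bibitem{CCM} F.~Camilli, P.~Contucci, and E.~Mingione. Central limit theorem for the overlaps on the Nishimori line. arXiv:2305.19943.

\bibitem{CHI} H.-B.~Chen, F.-H.~Ho, and V.~Issa. Free energy of non-convex vector spin glasses. arXiv:2610.18744.

\bibitem{CI} H.-B.~Chen and V.~Issa. Differentiability and overlap concentration in optimal Bayesian inference. arXiv:2501.08786.

\bibitem{CMX} H.-B.~Chen, J.-C.~Mourrat, and J.~Xia. Statistical inference of finite-rank tensors. \emph{Ann. H. Lebesgue} 5 (2022). arXiv:2104.05360.

\bibitem{CL} F.~H.~Clarke and Yu.~S.~Ledyaev. Mean value inequalities in Hilbert space. \emph{Trans. Amer. Math. Soc.} 344 (1994).

\bibitem{EK} A.~El Alaoui and F.~Krzakala. Estimation in the spiked Wigner model: a short proof of the replica formula. \emph{IEEE International Symposium on Information Theory}, 2018.

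\bibitem{EKJ} A.~El Alaoui, F.~Krzakala, and M.~I.~Jordan. Finite size corrections and likelihood ratio fluctuations in the spiked Wigner model. arXiv:1710.02903.

\bibitem{FP} S.~Franz and G.~Parisi. Recipes for metastable states in spin glasses. \emph{J. Physique I} 5 (1995).

\bibitem{GG} S.~Ghirlanda and F.~Guerra. General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. \emph{J. Phys. A} 31 (1998).

\bibitem{LM} M.~Lelarge and L.~Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Related Fields} 173 (2019).

\bibitem{Mourrat} J.-C.~Mourrat. Free energy upper bound for mean-field vector spin glasses. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 59 (2023). arXiv:2010.09114.

\bibitem{Panchenko} D.~Panchenko. Free energy in the mixed $p$-spin models with vector spins. \emph{Ann. Probab.} 46 (2018).

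\bibitem{RR} R.~Rossetti and G.~Reeves. Statistical limits for finite-rank tensor estimation. arXiv:2506.06749.

\bibitem{Talagrand} M.~Talagrand. \emph{Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.

\bibitem{YWF} K.~Y.~Yang, T.~L.~H.~Wee, and Z.~Fan. Asymptotic mutual information in quadratic estimation problems over compact groups. arXiv:2404.10169.

\end{thebibliography}

\end{document}
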